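# Sharp bounds on the warm-started inner iterations of an inexact operator splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Bnouhachem [J. Glob. Optim. **41**, 417–426 (2008)] relaxed the inexactness restriction of the Douglas–Peaceman–Rachford–Varga method to save function evaluations. We ask how much more can be saved when the scaling parameter is fixed and each subproblem is solved by a Krylov method started at the current iterate. For affine problems with Lipschitz constant ρ and strong monotonicity modulus μ → 0, their restriction requires $(1+o(1))\log(1/\mu)/\log\chi(\rho)$ inner steps per iteration in the worst case, with an explicit χ. A weaker restriction halves this number. The halved number is optimal among continuous, coordinate-free, memoryless solvers whose relative residual tends to zero. For the gradient inner solver with step lengths in a compact subinterval of (0,1), a logarithmic cost is unavoidable under every stopping rule that enforces a suitable constant minimum number of steps.

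**Keywords** Inexactness restriction · Operator splitting method · Variational inequalities · Lower bounds

**Mathematics Subject Classification** 65K15 · 65F10 · 90C33

## 1 Introduction

Consider a nonempty closed convex set $\Omega\subset R^n$ and a continuous monotone map $F:R^n\to R^n$. The variational inequality VI(Ω, F) asks for $u^*\in\Omega$ with
$$(u-u^*)^TF(u^*)\ge0,\qquad\forall u\in\Omega.$$
For any β > 0, its solutions are the zeros of $u-P_\Omega[u-\beta F(u)]$. We keep β fixed and absorb it into $F$, so the residual is
$$e(u)=u-P_\Omega[u-F(u)].$$

Fix $\gamma\in(0,2)$ and write $e^k=e(u^k)$. The Douglas–Peaceman–Rachford–Varga (DPRV) method [8,10] takes $u^{k+1}$ to be the zero of
$$\Theta_k(u)=u+F(u)-u^k-F(u^k)+\gamma e^k.\tag{1}$$
An inner iteration leaves an error $\Theta^k:=\Theta_k(u^{k+1})$. He, Liao and Wang [8] allowed $\|\Theta^k\|\le\eta_k\|e^k\|$ with $\sum\eta_k^2<\infty$. Li and Bnouhachem [9] replaced this by
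$$\|\Theta^k\|\le\nu\|e^k-e^{k+1}\|,\qquad0<\nu<\frac{2-\gamma}{2},\tag{2}$$
which saved more than a quarter of the evaluations of $F$ in their experiments. We study how far such savings can go.

Other relative tolerances appear in [6,7]. The relative-error methods of [1,5] carry an auxiliary vector between iterations. So do the methods of [3,11], which use a fixed number of inner steps on structured problems. These works give sufficient conditions for convergence. The closest impossibility result we know is Ryu's [13] uniqueness theorem for frugal resolvent splittings without auxiliary vectors, which assumes exact resolvents. We know of no lower bound on the inner work that the DPRV method needs in order to converge.

Let $\mathcal P(\mu,\rho)$ be the class of problems, in all dimensions, with
$$F(u)=Mu+q,\qquad\|M\|\le\rho,\qquad u^TMu\ge\mu\|u\|^2\quad\forall u.$$
Define
$$\chi(\rho)=\frac12+\frac{\sqrt3}{2}\cot\Big(\frac23\arctan\rho\Big)>1,\qquad m_*=\frac{\log(1/\mu)}{2\log\chi(\rho)}.\tag{3}$$
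For example, $\chi(1)=2$. With ρ fixed, μ → 0, and inner iterations started at $u^k$, we prove the following.

1. The worst-case cost of (2) on $\mathcal P(\mu,\rho)$ is $(2+o(1))m_*$ Krylov steps per outer iteration. A weaker restriction preserves convergence and costs at most $m_*+O(1)$ steps (Theorems 1 and 2, Corollary 1).
2. A continuous, coordinate-free, memoryless Krylov solver whose relative residual tends to zero needs $(1-o(1))m_*$ steps. With fewer, the residual norm stays constant on some linear complementarity problem in $\mathcal P(\mu,\rho)$ (Theorem 3).
3. If ρ > 1, no such solver with a bounded number of steps, accurate or not, converges on all solvable problems in $\mathcal P(0,\rho)$. If ρ < 1, Tseng's method [15] is one that does (Theorem 4).
4. Consider the gradient inner solver of [9], with step lengths in a compact subinterval of (0,1). Under any stopping rule that enforces a suitable constant minimum number of steps, halving the residual can require order $\mu^{-1}\log(1/\mu)$ evaluations. Restriction (2) attains this order (Theorem 5).

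Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on γ, ν, ρ and the fixed parameters of a construction. They do not depend on μ, $k$, the dimension or the number of inner steps.

## 2 Preliminaries

The first lemma rearranges inequality (8) of [9].

**Lemma 1** *Let $\Delta u,\Delta F,\Delta e$ be the differences of $u,F(u),e(u)$ between two points. Then*
$$(\Delta u+\Delta F)^T\Delta e\ge\|\Delta e\|^2+\Delta u^T\Delta F.\tag{4}$$

*Proof* The vector $e(u)-F(u)$ is normal to Ω at $u-e(u)$. Hence $(\Delta e-\Delta F)^T(\Delta u-\Delta e)\ge0$. □

Suppose that Ω is a subspace with orthogonal projector $P$, and that $F(u)=Mu$. Then $e(u)=Eu$ with $E=I-P+PM$. The matrix $E$ is invertible when μ > 0, because the solution is unique. For $T=E(I+M)^{-1}$, (1) and (4) give
$$e^{k+1}=e^k+T(\Theta^k-\gamma e^k),\qquad z^TTz\ge\|Tz\|^2\quad\forall z.\tag{5}$$

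For affine $F$ we have $\Theta_k(u^k-d)=\gamma e^k-(I+M)d$. A Krylov method started at $u^k$ uses one evaluation per step. After $m$ steps it returns $d\in\mathcal K_m(M,e^k)$, where
$$\mathcal K_m(M,e)=\operatorname{span}\{e,Me,\dots,M^{m-1}e\}.$$

**Definition 1** An *$m$-step solver* for $\mathcal P(\mu,\rho)$ assigns a vector $S(M,e)\in\mathcal K_m(M,e)$ to every matrix $M$ of the class and every $e\ne0$, subject to two conditions:

(i) $S(M,\cdot)$ is continuous.

(ii) $S(M',Ue)=US(M,e)$ whenever $M'U=UM$ and $U$ is a nonzero multiple of a linear isometry, not necessarily onto.

The associated method is $u^{k+1}=u^k-S(M,e^k)$. The solver has *accuracy* η if $\|\gamma e-(I+M)S(M,e)\|\le\eta\|e\|$ for all such $M$ and $e$.

Condition (ii) holds for every homogeneous procedure built from products with $M$, linear combinations and inner products. The solver may be nonlinear and may know μ and ρ.

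Every fixed polynomial iteration is a solver. So is GMRES [14] with $m$ steps, which minimizes $\|\gamma e-(I+M)d\|$ over $\mathcal K_m(M,e)$. Its continuity is clear where $\dim\mathcal K_m=m$. At any other $e$ the minimum is zero, and the same polynomial gives small residuals nearby.

The next lemma uses the standard link between Krylov methods and potential theory; see [4].

**Lemma 2** (a) *If $M$ is monotone and $\|M\|\le\rho$, then $m$ steps of GMRES give $\|\Theta^k\|\le C\chi(\rho)^{-m}\|e^k\|$.*

(b) *Let $\bar\chi>\chi(\rho)$. There are $\sigma\in(0,1/2)$, $\rho_0\in(\sigma,\rho)$ and a compact set $\Gamma\subset\{\operatorname{Re}x\ge\sigma,\ |x|\le\rho_0\}\setminus\{1\}$ with the following property. For every $m\ge1$ there is a set $X_m\subset\Gamma$ of at most $2m+4$ points, closed under conjugation, such that*
$$\sqrt m\,|f(\hat x)|\le C\bar\chi^{\,m}\max_{X_m}|f|\tag{6}$$
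*for all polynomials $f$ of degree at most $m+1$ and all real $\hat x$ with $|\hat x+1|\le\sigma$.*

*Proof* For a compact convex set $G\subset\mathbb C$ with interior, let $\Phi_G$ map its exterior conformally onto the exterior of the unit disc, fixing ∞. Let $H_\rho=\{\operatorname{Re}x\ge0,\ |x|\le\rho\}$. The map
$$s=\Big(i\,\frac{x-i\rho}{x+i\rho}\Big)^{2/3}$$
takes the exterior of $H_\rho$ onto the upper half-plane. It sends ∞ to $e^{i\pi/3}$ and −1 to $e^{i(\pi+4\arctan\rho)/3}$. Since $|\Phi_{H_\rho}|=|s-e^{-i\pi/3}|/|s-e^{i\pi/3}|$, we obtain $|\Phi_{H_\rho}(-1)|=\chi(\rho)$.

Beckermann [2] proved that if the numerical range of a matrix lies in $G$ and $0\notin G$, then $m$ GMRES steps have relative residual at most $3|\Phi_G(0)|^{-m}$. Applying this to $I+M$ and $G=1+H_\rho$ gives (a).

For (b), choose σ small and $r$ close to ρ so that $\rho_0:=\sigma+r<\rho$, $\rho_0\ne1$, and $\chi_1:=\chi(r/(1+2\sigma))<\bar\chi$. Let Γ be the boundary of $G=\sigma+H_r$. The Bernstein–Walsh inequality [12] gives
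$$|f(\hat x)|\le|\Phi_G(\hat x)|^{m+1}\max_\Gamma|f|,\qquad|\Phi_G(\hat x)|=\chi\Big(\frac r{\sigma-\hat x}\Big)\le\chi_1.$$
Choose $m+2$ points of Γ that maximize the modulus of their Vandermonde determinant. Their Lagrange polynomials are bounded by 1 on Γ. Let $X_m$ consist of these points and their conjugates. Then $\max_\Gamma|f|\le(m+2)\max_{X_m}|f|$, and (6) follows from $\chi_1<\bar\chi$. □

## 3 A weaker restriction and its convergence

The last term of (4) is discarded in [9]. Keeping it leads to the restriction
$$\|\Theta^k\|^2\le\nu^2\|e^k-e^{k+1}\|^2+\nu s_k,\qquad s_k=(u^{k+1}-u^k)^T[F(u^{k+1})-F(u^k)],\tag{7}$$
with ν as in (2). It accepts every point that (2) accepts. Testing it requires no extra evaluation and no knowledge of μ. The proof of part (a) below adapts the argument of [9].

**Theorem 1** (a) *If VI(Ω, F) is solvable and (7) holds for all $k$, then $e^k\to0$ and*
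$$\gamma(\|e^k\|^2-\|e^{k+1}\|^2)\ge(2-\gamma-2\nu)\|e^k-e^{k+1}\|^2+s_k.\tag{8}$$

(b) *Let $F$ be μ-strongly monotone and ρ-Lipschitz. Then (7) implies $\|e^{k+1}\|^2\le(1-c\mu)\|e^k\|^2$. Moreover, $\|\Theta^k\|\le c\sqrt\mu\,\|e^k\|$ implies (7), and $\|\Theta^k\|\le c\mu\|e^k\|$ implies (2).*

*Proof* Take differences from $u^k$ to $u^{k+1}$, so that $\Delta u+\Delta F=\Theta^k-\gamma e^k$. By (4),
$$\gamma(\|e^k\|^2-\|e^{k+1}\|^2)\ge(2-\gamma)\|\Delta e\|^2+2s_k-2\Delta e^T\Theta^k.$$
By (7),
$$2\Delta e^T\Theta^k\le\nu\|\Delta e\|^2+\|\Theta^k\|^2/\nu\le2\nu\|\Delta e\|^2+s_k.$$
This proves (8). Consequently $\|e^k\|$ is nonincreasing and $\sum\|\Theta^k\|^2<\infty$.

Suppose that $\gamma(2-\gamma)\|e^k\|^2\ge\delta>0$ for all $k$. For a solution $u^*$, put $z^k=u^k-u^*+F(u^k)-F(u^*)$. Lemma 1 gives $\|z^k-\gamma e^k\|^2\le\|z^k\|^2-\delta$. Since $z^{k+1}=z^k-\gamma e^k+\Theta^k$,
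$$\|z^{k+1}\|^2\le\big(1+2\|\Theta^k\|^2/\delta\big)\|z^k\|^2+\|\Theta^k\|^2-\delta/2.$$
Thus $\{z^k\}$ is bounded, and summing over $k$ gives a contradiction. This proves (a).

For (b), we have $\mu\|\Delta u\|^2\le s_k\le\rho\|\Delta u\|^2$, and (4) gives
$$\frac{\mu}{1+\rho}\|\Delta u\|\le\|\Delta e\|\le(1+\rho)\|\Delta u\|.$$
Also $\gamma\|e^k\|\le(1+\rho)\|\Delta u\|+\|\Theta^k\|$. Hence $\|\Delta u\|\ge c\|e^k\|$ if either (7) holds or $\|\Theta^k\|\le\gamma\|e^k\|/2$. In both cases $s_k\ge c\mu\|e^k\|^2$ and $\|\Delta e\|\ge c\mu\|e^k\|$. All three assertions follow. □

Combining Theorem 1(b) with Lemma 2(a) gives the upper bounds.

**Corollary 1** *On $\mathcal P(\mu,\rho)$ with μ > 0, the GMRES iterates satisfy (2) from step $2m_*+C$ on, and (7) from step $m_*+C$ on. In particular, GMRES with any fixed number $m\ge m_*+C$ of steps has accuracy $O(\sqrt\mu)$ and makes the DPRV method converge on the whole class.*

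## 4 Lower bounds and worst-case examples

### 4.1 The test matrices

Fix $0<\sigma<\rho_0<\rho$, three distinct points $x_1,x_2,x_3\in[\sigma,\rho_0]$, and $b\in(0,1]$ with $\rho_1:=(1+2b)\rho_0<\rho$. Put $\mu_1=(\rho-\rho_1)/2$.

Let $X\subset\{\operatorname{Re}x\ge\sigma,\ |x|\le\rho_0\}$ be a finite set that contains $x_1,x_2,x_3$ and is closed under conjugation. The constants below do not depend on $X$.

Let $N$ be a real normal matrix with simple spectrum $X$ and unit eigenvectors $\phi_x$. Choose a real unit vector $w$ such that $|\phi_x^*w|^2$ equals $1/(2|X|)$, plus $1/6$ when $x\in\{x_1,x_2,x_3\}$. In dimension $n=|X|+1$, define
$$M_0=\begin{pmatrix}b^2w^TNw&-b\,w^T(N+N^T)\\0&N\end{pmatrix},\qquad v=\frac1{\sqrt{1+b^2}}\begin{pmatrix}1\\bw\end{pmatrix}.$$
Then $\|M_0\|\le\rho_1$. For $z=(s,z')$ we have $z^TM_0z=(z'-bsw)^TN(z'-bsw)$. Therefore
$$z^TM_0z\ge\sigma\operatorname{dist}(z,Rv)^2,\qquad(M_0+M_0^T)v=0.\tag{9}$$

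For $x\in X$ put $z[x]=\phi_x^*z'/\phi_x^*v'$, where the prime denotes the lower block. Then
$$v[x]=1,\quad(M_0z)[x]=x\,z[x],\quad|z[x]|\le C\sqrt{|X|}\,\|z\|,\quad|z[x_j]|\le C\|z\|.\tag{10}$$
In particular, for every polynomial ψ of degree at most 2,
$$\text{the coefficients of }\psi\text{ are bounded by }C\|\psi(M_0)v\|.\tag{11}$$

We next extend the inner product of $R^n$ to $\mathbb C^n$ in a nonstandard way. A solver that starts from a real vector never leaves $R^n$, so it cannot detect which extension was chosen.

**Lemma 3** *There is $c_0>0$ with the following property. Let $a\in R^n$ be orthogonal to $v$ and $M_0^2v$, with $\|a\|\le c_0$. Then there is a real skew-symmetric matrix $A$ with*
$$Av=a,\qquad AM_0v=-M_0^Ta,\tag{12}$$
*such that $\langle y,z\rangle=y^*(I+iA)z$ is a Hermitian inner product. On the $2n$-dimensional Euclidean space $\mathcal H_a=(\mathbb C^n,\operatorname{Re}\langle\cdot,\cdot\rangle)$, the operator $M_0$ is monotone and has norm at most $\rho-\mu_1$. Moreover,*
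$$\langle M_0v,z\rangle=-\langle v,M_0z\rangle\qquad\forall z.\tag{13}$$

*Proof* By (9) and (11), $M_0v\perp v$ and $\|M_0v\|\ge c$. Let $W$ be the span of these two vectors. Define $A_0$ by (12) on $W$ and by zero on $W^\perp$. The assumptions on $a$ make $P_WA_0$ skew-symmetric. Hence $A=A_0-A_0^T-P_WA_0$ is skew-symmetric, agrees with $A_0$ on $W$, and satisfies $\|A\|\le C\|a\|$.

For small $c_0$, the matrix $I+iA$ is positive definite, and the norm of $M_0$ on $\mathcal H_a$ is at most
$$\rho_1\sqrt{(1+\|A\|)/(1-\|A\|)}\le\rho-\mu_1.$$
The matrix $B=AM_0+M_0^TA$ is skew-symmetric, and $Bv=0$ by (12). Finally,
$$\langle y,M_0z\rangle+\langle M_0y,z\rangle=y^*(M_0+M_0^T+iB)z.$$
By (9), the Hermitian matrix on the right annihilates $v$, and it is positive semidefinite once $\|B\|\le2\sigma$. □

Thus $F(u)=(M_0+\tau I)u$ on $\mathcal H_a$ defines problems in $\mathcal P(\mu,\rho)$ whenever $\operatorname{Re}\tau=\mu$ and $|\tau|\le\mu_1$.

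### 4.2 The cost of restriction (2)

The next theorem makes no assumption on how the iterates are computed.

**Theorem 2** *Let $\bar\chi>\chi(\rho)$. There is $c>0$ such that, for $m\ge1$ and $0<\mu\le c\bar\chi^{-m}$, some problem in $\mathcal P(\mu,\rho)$ and some $u^0$ have the following property. Every sequence starting at $u^0$ and satisfying (2) has*
$$u^{k+1}-u^k\notin\mathcal K_m(M,e^k)\qquad\forall k\ge0.$$

*Proof* Take $\sigma,\rho_0,X_m$ from Lemma 2(b), and let $X=X_m\cup\{x_1,x_2,x_3\}$. In $R^n$, put $M=M_0+\mu I$, $F(u)=Mu$, $\Omega=Rv$ and $y=(I+M)v$. Then $1\le\|y\|\le1+\rho$ and $Ty=\mu v$. For $h\perp y$ and $z=(I+M)^{-1}h$,
$$\|h\|\le(1+\rho)\operatorname{dist}(z,Rv)\le(1+\rho)\|Ez\|=(1+\rho)\|Th\|.\tag{14}$$

Choose $u^0$ with $e^0=y$, and write $e^k=\lambda_ky+h^k$ with $h^k\perp y$. We first show that $h^k$ stays small. Put $\varepsilon=\mu\|e^k\|$ and $d=T(\Theta^k-\gamma h^k)$. By (5) and (2),
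$$\|e^{k+1}-e^k-d\|\le2\varepsilon,\qquad\|\Theta^k\|\le\nu\|d\|+2\varepsilon.$$
Using $\|T\|\le1$, $\nu<1$ and (14), we obtain
$$\|d\|\le C(\|h^k\|+\varepsilon),\qquad\|h^k\|\le C(\|d\|+\varepsilon).$$
The inequality in (5) gives
$$\gamma(\|h^k\|^2-\|h^k+d\|^2)\ge(2-\gamma-2\nu)\|d\|^2-4\varepsilon\|d\|\ge c\|h^k\|^2-C\varepsilon^2.$$
Therefore
$$\|h^{k+1}\|\le(1-c)\|h^k\|+C\mu\|e^k\|,\qquad\|e^{k+1}-e^k\|\le C(\|h^k\|+\mu\|e^k\|).$$
Since $h^0=0$, induction shows that for small μ and all $k$,
$$e^k\ne0,\qquad\|h^k\|\le C\mu\|e^k\|,\qquad\|\Theta^k\|\le C\mu\|e^k\|.$$
The hypothesis makes $\sqrt m\,\mu$ small, so (10) gives $|e^k[x]|\ge c\|e^k\|$ on $X$.

Suppose now that $u^{k+1}=u^k-p(M_0)e^k$ with $\deg p<m$. Then $\Theta^k=f(M_0)e^k$, where $f(x)=\gamma-(1+\mu+x)p(x)$. By (10), $|f|\le C\sqrt m\,\mu$ on $X$. But $f(-1-\mu)=\gamma$, so (6) yields $\gamma\le C\bar\chi^{\,m}\mu$. This is impossible if the constant in the hypothesis is small enough. □

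### 4.3 Arbitrary solvers

Let $S$ be an $m$-step solver, and let $M=M_0+\mu I$ with $0\le\mu\le\mu_1$. The component of $S(M,e)$ orthogonal to $v$ is a continuous odd map from the unit sphere of $R^n$ into a space of dimension $n-1$. By the Borsuk–Ulam theorem it has a zero. Hence there are $e\in R^n$, $t\ge0$ and a real polynomial $p$ of degree less than $m$ with
$$\|e\|=1,\qquad S(M,e)=p(M_0)e=tv.\tag{15}$$
Put
$$g=((1+\mu)I-M_0)e,\qquad D=\operatorname{dist}(g,\mathcal K_3(M_0,v))=\|g-\psi(M_0)v\|,$$
where ψ is a real polynomial of degree at most 2. By (10), for $x\in X$,
$$p(x)e[x]=t,\qquad|(1+\mu-x)e[x]-\psi(x)|\le C\sqrt{|X|}\,D.\tag{16}$$

An exact solve gives $D=0$. The next lemma shows that if $D$ is large compared with $\sqrt\mu$, the step (15) can be repeated forever along a circle.

**Lemma 4** *For every $\bar t>0$ there is $c_1>0$ with the following property. If $t\le\bar t$, $D>0$ and $\mu\le c_1D^2$, then there are a linear complementarity problem in $\mathcal P(\mu,\rho)$ of dimension $2n$ and a starting point for which the method has $\|e^k\|=1$ for all $k$. The problem is solvable.*

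*Proof* Put $\varepsilon=\sqrt{c_1}D$, $\zeta=t/2+i/\varepsilon$ and $u^0=\zeta v$. We seek $a$ as in Lemma 3 such that
$$\langle u^0-e,\ e-Mu^0\rangle=0.\tag{17}$$
By (12),
$$\langle v,e\rangle=v^Te-ia^Te,\qquad\langle v,Mv\rangle=\mu-ia^TM_0v,$$
$$\langle e,Mv\rangle=e^TMv+ia^T(\mu I-M_0)e.$$
Separating real and imaginary parts in (17), we find that the required equations for $a$ are linear:
$$\begin{aligned}
a^Tv=a^TM_0^2v&=0,\\
a^Tg&=\varepsilon\Big(\frac t2e^T(I+M)v-1-\mu|\zeta|^2\Big),\\
a^T\Big(M_0v-\frac{t}{2|\zeta|^2}(2e-g)\Big)&=\frac{e^T(I-M)v}{\varepsilon|\zeta|^2}.
\end{aligned}\tag{18}$$

In this proof constants may depend on $\bar t$. Since $D\le\|g\|\le C$, (11) shows that the matrix with columns $v,M_0^2v,g,M_0v$ has smallest singular value at least $cD$. In (18) its last column is changed by at most $C\varepsilon^2$, which is less than $cD/2$ for small $c_1$. The right-hand sides are at most $C\varepsilon$ in modulus, because $\mu\le\varepsilon^2$. Thus (18) has a solution with
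$$\|a\|\le C\varepsilon/D=C\sqrt{c_1}\le c_0.$$

In $\mathcal H_a$, take $F(u)=Mu$ and the real plane $\Omega=\mathbb C(u^0-e)$. By (17), $P_\Omega[u^0-Mu^0]=u^0-e$, so $e(u^0)=e$. The residual map is complex linear.

Let $\omega=(\zeta-t)/\zeta$, which has modulus 1. For each $k$, the map $z\mapsto\omega^kz$ is an isometry from $R^n$ into $\mathcal H_a$ that commutes with $M$. Definition 1(ii) gives $S(M,\omega^ke)=\omega^ktv$. Since $u^0-tv=\omega u^0$, induction yields
$$u^k=\omega^ku^0,\qquad e^k=\omega^ke.$$

Finally, choose orthonormal coordinates in which $\Omega=R^2\times\{0\}$. For $s\ge(1+\rho)\|u^0\|$, put
$$u^*=(s,s,0,\dots,0),\qquad\tilde F(u)=M(u-u^*)+(0,0,s,\dots,s).$$
The residual of VI$(R^{2n}_+,\tilde F)$ is $\min(u,\tilde F(u))$. At $u^*+z$ with $\|z\|\le\|u^0\|$ it equals $e(z)$. Hence $u^*$ is a solution and $\{u^*+u^k\}$ is the required orbit. □

We can now show that the count $m_*$ in Corollary 1 is asymptotically sharp.

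**Theorem 3** *Let $\rho>0$, $\gamma\in(0,2)$ and $\bar\chi>\chi(\rho)$. There are $\eta,c>0$ with the following property. Let $m\ge1$ and $0<\mu\le c\bar\chi^{-2m}$. For every $m$-step solver of accuracy η, there are a linear complementarity problem in $\mathcal P(\mu,\rho)$, of dimension at most $4m+16$, and a starting point such that $\|e^k\|=1$ for all $k$.*

*Proof* Choose $X$ as in Theorem 2, so that $n\le2m+8$. We may assume $\mu\le\eta\le\min\{\mu_1,\gamma/2\}$. The accuracy assumption and (15) give
$$\|\gamma e-t(I+M)v\|\le\eta,\qquad\frac{\gamma}{2(1+\rho)}\le t\le3.$$
By Lemma 4, it suffices to prove $D\ge c\bar\chi^{-m}$. This is clear if $D>\eta$, so let $D\le\eta$. Then
$$\|\psi(M_0)v-(t/\gamma)(I-M_0^2)v\|\le C\eta.$$
By (11), the coefficients of ψ are within $C\eta$ of those of $(t/\gamma)(1-x^2)$. Fix η, independently of $m$, so small that $|\psi|\ge c_2>0$ on Γ and ψ has a real zero $\hat x$ with $|\hat x+1|\le\sigma$.

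If the bound in (16) exceeds $c_2/2$, then $D\ge c/\sqrt m$ and we are done. Otherwise (16) gives $|e[x]|\ge c$, and hence $|p(x)|\le C$, for $x\in X_m$. Consider the polynomial
$$f(x)=t(1+\mu-x)-\psi(x)p(x),$$
of degree at most $m+1$. Multiplying the inequality in (16) by $|p(x)|$ gives $|f|\le C\sqrt m\,D$ on $X_m$. On the other hand, $f(\hat x)\ge t$. By (6), $t\le C\bar\chi^{\,m}D$, as required. □

Letting $\bar\chi\downarrow\chi(\rho)$ gives assertion 2 of the introduction. For merely monotone problems with ρ > 1, no accuracy assumption is needed.

**Theorem 4** *Let $\rho>1$. For every $m$ and every $m$-step solver, there are a solvable problem in $\mathcal P(0,\rho)$ and a starting point such that $\|e^k\|\ge\|e^0\|>0$ for all $k$.*

*Proof* Take $\mu=0$, $\sigma=1/2$, $\rho_0=1$, and a set $X\subset[1/2,1]$ of $m+2$ points that contains 1. If $t=0$ in (15), take $\Omega=\{0\}$, $F(u)=M_0u$ and $u^0=e$; the method does not move. If $D>0$, apply Lemma 4.

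Suppose then that $t\ne0$ and $D=0$. By (16), $t(1-x)=\psi(x)p(x)$ at $m+2$ points, and hence identically. Since $p(1)e[1]=t\ne0$, the divisor $p$ of $1-x$ is a constant. Thus $e=\pm v$ and $S(M_0,v)=pv$.

By (11), we can choose $a$ in Lemma 3 with $\varepsilon:=-a^TM_0v\ne0$. In $\mathcal H_a$ take $\Omega=\mathbb Cv$, $F(u)=M_0u$ and $u^0=v$. Then $e(\zeta v)=i\varepsilon\zeta v$ for all $\zeta\in\mathbb C$. Definition 1(ii) gives $u^k=(1-ip\varepsilon)^kv$, and $|1-ip\varepsilon|\ge1$. □

*Remark 1* The threshold 1 cannot be lowered. The 2-step solver $S(M,e)=e-Me$ is Tseng's forward–backward–forward method, which converges on every solvable monotone problem with ρ < 1 [15]. We do not decide the case ρ = 1.

### 4.4 Arbitrary stopping rules

Definition 1 excludes line searches and stopping tests that inspect the residual at trial points. We now allow both, for the inner iteration used in [9]:
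$$z^0=u^k,\qquad z^{j+1}=z^j-\alpha_{k,j}\Theta_k(z^j),\qquad u^{k+1}=z^{m_k}.\tag{19}$$
The numbers $m_k$ and $\alpha_{k,j}$ may be chosen with full knowledge of the problem and of the history.

**Theorem 5** *Let $\rho>0$, $\gamma\in(0,2)$ and $0<\underline\alpha\le\bar\alpha<1$. There are $m_0,\mu_0,c>0$ such that, for $0<\mu\le\mu_0$, some problem in $\mathcal P(\mu,\rho)$ of dimension 8 and some $u^0$ have the following property. For every run of (19) with $\alpha_{k,j}\in[\underline\alpha,\bar\alpha]$ and $m_k\ge m_0$,*
$$\|e^K\|\le\tfrac12\|e^0\|\quad\Longrightarrow\quad K\ge\frac c\mu\quad\text{and}\quad\frac1K\sum_{k<K}m_k\ge c\log\frac1\mu.$$

*Proof* *The problem.* Choose $\rho_0<\min\{1,\rho\}$ with $\bar\alpha(1+\rho_0)<1$, and let $X=\{x_1,x_2,x_3\}$. The fourth eigenvalue of $M_0$ is $x_0=b^2w^TNw$. Let Π be its spectral projector. Since $\Pi v=v$ at $b=0$, we can fix $b>0$ with $x_0<\sigma$ and $\Pi v\ne0$.

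Fix $a\ne0$ orthogonal to $\mathcal K_3(M_0,v)$, with $\|a\|\le c_0$. The lower block of $\Pi v$ vanishes, so $\Pi v\notin\mathcal K_3(M_0,v)$ by (10). As $n=4$, this gives $a^T\Pi v\ne0$.

We work in $\mathcal H_a$, where now $\langle v,M_0v\rangle=0$. Put $y=(I+M_0)v$. By (13),
$$\kappa:=\langle y,\Pi y\rangle=(1-x_0^2)\langle v,\Pi v\rangle,\qquad\operatorname{Im}\kappa=-(1-x_0^2)a^T\Pi v\ne0.$$
Let $\varepsilon=\pm\sqrt\mu$, with the sign chosen so that $\varepsilon\operatorname{Im}\kappa<0$. Take
$$\tau=\mu+i\varepsilon,\qquad M=M_0+\tau I,\qquad F(u)=Mu,\qquad\Omega=\mathbb Cv.$$

*The exact iteration.* Write $T_\tau$ for the operator in (5). It is complex linear and analytic in τ. By (13),
$$\langle y,Ez\rangle=\langle M_0v,z\rangle+\langle v,Mz\rangle=\tau\langle v,z\rangle.\tag{20}$$
Thus $T_0$ has kernel $\mathbb Cy$ and range $y^\perp$. By (5),
$$\|(I-\gamma T_0)z\|^2\le\|z\|^2-\gamma(2-\gamma)\|T_0z\|^2,$$
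so $I-\gamma T_0$ is a strict contraction on $y^\perp$.

Perturb the simple eigenvalue 0 of $T_0$. Using (20), we obtain an eigenvalue λ of $T_\tau$, a right eigenvector $y_\tau$ and a left eigenfunctional ℓ with $\ell(y_\tau)=1$ and
$$\lambda=\frac{\tau}{\|y\|^2}+O(|\tau|^2),\qquad y_\tau=y+O(|\tau|),\qquad\ell=\frac{\langle y,\cdot\rangle}{\|y\|^2}+O(|\tau|).$$
For small μ, the norm of $I-\gamma T_\tau$ on the invariant subspace $\ker\ell$ is at most $1-c$.

*The errors.* By (19), $\Theta^k=\gamma R_ke^k$, where
$$R_k=r_k(M),\qquad r_k(x)=\prod_{j<m_k}\big(1-\alpha_{k,j}(1+x)\big).$$
Put $\theta_k=r_k(x_0)$ and $q_0=1-\bar\alpha(1+x_0)\in(0,1)$. Then
$$q_0^{m_k}\le\theta_k\le(1-\underline\alpha)^{m_k},\qquad0<r_k(x_j)\le\theta_k\big(1-\underline\alpha(\sigma-x_0)\big)^{m_k}\quad(j=1,2,3).$$
For each eigenvalue $x$ of $M_0$, we have $|r_k|\le1$ on the unit disc centred at $x$. Schwarz's lemma gives $|r_k(x+\tau)-r_k(x)|\le2|\tau|$. Hence, for any δ > 0, we can choose $m_0$ and $\mu_0$ so that
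$$|\tau|\le\delta,\qquad\theta_k\le\delta,\qquad\|R_k-\theta_k\Pi\|\le\delta\theta_k+C|\tau|.\tag{21}$$
The constants here and in the next paragraph are independent of δ.

*The inexact iteration.* Choose $u^0$ with $e^0=y_\tau$. Write $e^k=\xi_k(y_\tau+h^k)$ with $\ell(h^k)=0$, so that $\xi_0=1$ and $h^0=0$. By (5),
$$\xi_{k+1}/\xi_k=1-\gamma\lambda+\gamma\lambda\,\ell\big(R_k(y_\tau+h^k)\big).\tag{22}$$
As long as $\|h^k\|\le1$, this ratio has modulus at least $1-C\delta$, and
$$\|h^{k+1}\|\le\frac{(1-c)\|h^k\|+C\delta}{1-C\delta}.$$
For small δ, induction gives $\xi_k\ne0$ and $\|h^k\|\le C\delta$ for all $k$. Substituting (21) in (22), we find
$$\operatorname{Re}\frac{\xi_{k+1}}{\xi_k}=1+\frac{\gamma\sqrt\mu\,\theta_k}{\|y\|^4}\big(|\operatorname{Im}\kappa|+O(\delta)\big)+O(\mu).$$
Fix δ small. Taking logarithms and summing gives
$$\log|\xi_K|\ge c\sqrt\mu\sum_{k<K}q_0^{m_k}-C\mu K.$$

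If $\|e^K\|\le\|e^0\|/2$, then $|\xi_K|\le3/4$. It follows that $K\ge c/\mu$ and $K^{-1}\sum_{k<K}q_0^{m_k}\le C\sqrt\mu$. Jensen's inequality, with $\mu_0$ reduced if necessary, gives the bound on the mean of the $m_k$. □

*Remark 2* Suppose the line search in [9, Sect. 4.1] starts with a trial step α < 1. Its test ratio at step length $\alpha'$ lies between $\alpha'$ and $(1+\rho)^2\alpha'$. Its steps therefore lie in
$$\Big[\min\{\alpha,\tfrac12(1+\rho)^{-2}\},\ \max\{\alpha,\tfrac34\}\Big],$$
as Theorem 5 requires. Its acceptance test reduces $\|\Theta_k\|$ by a fixed factor at each step. By Theorem 1(b), this solver with restriction (2) halves the residual in $O(\mu^{-1}\log(1/\mu))$ evaluations, also when $m_0$ steps are enforced. The order in Theorem 5 is therefore sharp.

## 5 Conclusions

For strongly monotone affine problems, with fixed scaling and Krylov solvers started at the current iterate, the worst-case inner cost of the Li–Bnouhachem restriction is asymptotically twice that of restriction (7). No accurate solver in the sense of Definition 1 can improve on the latter. For the gradient inner solver, under the conditions of Theorem 5, no stopping rule improves on (2) by more than a constant factor in the worst case. These lower bounds do not cover methods that vary the scaling parameter or carry additional vectors between iterations.

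## References

1. Alves, M.M., Lorenz, D.A., Naldi, E.: A general framework for inexact splitting algorithms with relative errors and applications to Chambolle–Pock and Davis–Yin methods. arXiv:2407.05893 (2024)
2. Beckermann, B.: Image numérique, GMRES et polynômes de Faber. C. R. Math. Acad. Sci. Paris **340**, 855–860 (2005)
3. Bredies, K., Sun, H.: Preconditioned Douglas–Rachford splitting methods for convex-concave saddle-point problems. SIAM J. Numer. Anal. **53**, 421–444 (2015)
4. Driscoll, T.A., Toh, K.-C., Trefethen, L.N.: From potential theory to matrix iterations in six steps. SIAM Rev. **40**, 547–578 (1998)
5. Eckstein, J., Yao, W.: Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM. Math. Program. **170**, 417–444 (2018)
6. Ge, Z., Qian, G., Han, D.: Global convergence of an inexact operator splitting method for monotone variational inequalities. J. Ind. Manag. Optim. **7**, 1013–1026 (2011)
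7. Han, D.: Inexact operator splitting methods with selfadaptive strategy for variational inequality problems. J. Optim. Theory Appl. **132**, 227–243 (2007)
8. He, B.S., Liao, L.-Z., Wang, S.L.: Self-adaptive operator splitting methods for monotone variational inequalities. Numer. Math. **94**, 715–737 (2003)
9. Li, M., Bnouhachem, A.: A modified inexact operator splitting method for monotone variational inequalities. J. Glob. Optim. **41**, 417–426 (2008)
10. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
11. Liu, Y., Xu, Y., Yin, W.: Acceleration of primal–dual methods by preconditioning and simple subproblem procedures. J. Sci. Comput. **86**, 21 (2021)
12. Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press, Cambridge (1995)
13. Ryu, E.K.: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. **182**, 233–273 (2020)
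14. Saad, Y., Schultz, M.H.: GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. SIAM J. Sci. Stat. Comput. **7**, 856–869 (1986)
15. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
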